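# Approximation of Optimal Controls from Black-Box Solves of the Control Equation, with Sharp Work Estimates

Claude

*Autonomous unpublished manuscript*

An elliptic control problem in $\mathbb R^N$ with pointwise bounds on the control is considered. The operator is accessible only through an inexact linear solver for the control equation, and there is no solver for the adjoint. For coefficients with $s\geq1$ bounded derivatives and a solver of order $\gamma\leq2$, the least solver work needed for accuracy $\varepsilon$ is shown to be of exact order $\varepsilon^{-N/\gamma-N/s}$. For $N\leq3$, the best error obtainable from $m$ solves of tolerance $\eta$ is also determined, up to a factor $\eta^{-\delta}$, for all $m$ above a constant depending on $\delta>0$. The lower bounds cover adaptive and randomized procedures. They require bounded data such that, for the Laplacian, the optimal control stays away from zero and from the bounds on some cube.

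## 1. Introduction

Falk [8] approximates a distributed elliptic control problem by a quadratic program. To assemble it, he applies an unspecified numerical method once for each basis function of the control space. He asks only that this method have an $L^2$ error of order $h^\gamma$, $0<\gamma\leq2$, and he never applies it to the adjoint equation. His paper closes by discussing when the estimate is optimal and how the control mesh $k$ should be tied to $h$. Later work, such as [13, 15], obtained better orders for particular discretizations, using the discrete adjoint. We keep the solver as a black box and ask what the best of all procedures can do with it.

The operator is known only to lie in a class $\mathcal A_s$, in which the coefficients have $s$ bounded derivatives. For $s=1$ we admit, more generally, divergence form operators with bounded measurable coefficients. A solve on a mesh of width $h$ has tolerance $\eta=h^\gamma$ and is charged $h^{-N}$. Other computation is not charged. Under the condition on the data mentioned above, we prove that the least work needed to find the optimal control within $\varepsilon$ in $L^2$ is

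$$W(\varepsilon)\asymp\varepsilon^{-N/\gamma-N/s}. \tag{1}$$

With an adjoint solver, work of order $\varepsilon^{-N/\gamma}$ is enough. Thus for $s=1$ and $\gamma=2$, optimization without the adjoint costs the cube of one simulation. For $s=1$ and every $\gamma\leq2$, Falk's scheme with $k=h^\gamma$ attains (1), so no adaptive, randomized or multilevel use of the solver improves on its order.

We then determine how far the accuracy of the solves can be exchanged for their number. For $N\leq3$, $\delta>0$ and $m\geq m_0(\delta)$, the least error obtainable from $m$ solves of tolerance $\eta$ is, up to constants and a factor $\eta^{-\delta}$,

$$\eta+\bigl(\eta\,m^{-2/N}\bigr)^{s/(s+2)}. \tag{2}$$

The closest earlier results concern the recovery of solution operators. Schäfer and Owhadi [17] and Boullé, Halikias and Townsend [5] recover self-adjoint elliptic solution operators from polylogarithmically many solves. Boullé, Halikias, Otto and Townsend [4] obtain an algebraic rate without the adjoint; see also [9]. Random observation noise is treated in [7], and the reconstruction of smooth coefficients from finitely many solutions in [2]. We know of no earlier matching bounds in terms of both the number of solves and their discretization error.

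Section 2 states the problem and the admissible procedures. Section 3 reduces the upper bounds to approximation of the solution operator on piecewise polynomials. Section 4 proves the lower bound and (1). Section 5 collects properties of local solutions, which Section 6 uses to prove (2). Section 7 discusses the estimates and their limits.

## 2. General Formulation of the Problem

Let $\Omega\subset Q=(0,1)^N$ be a domain with $C^\infty$ boundary. Functions on $\Omega$ are extended by zero. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and for operator norms, $\|\cdot\|_t$ for the norm of $H^t(\Omega)$, and $\|\cdot\|_E$ for that of $L^2(E)$.

Fix $\Lambda\geq2$. The class $\mathcal A_1$ consists of the operators

$$Ay=-\operatorname{div}(a\nabla y)+b\cdot\nabla y+a_0y$$

with measurable coefficients satisfying two conditions.

(3) $a(x)\zeta\cdot\zeta\geq\Lambda^{-1}|\zeta|^2$ for $\zeta\in\mathbb R^N$, and $|a|,|b|,|a_0|\leq\Lambda$.

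(4) For each $g\in L^2(\Omega)$, the equation $Ay=g$ has a unique solution $y=Sg\in H_0^1(\Omega)$, and $\|S\|\leq\Lambda$.

For an integer $s\geq2$, $\mathcal A_s$ is the subclass in which $a$ is symmetric and Lipschitz and the coefficients of the expanded form $A=\sum_{|\beta|\leq2}a_\beta D^\beta$ have all derivatives of order at most $s$ bounded by $\Lambda$. The expanded form is the one used in [8].

The energy estimate and [10, Theorems 8.12, 8.13, 8.15] give, uniformly on $\mathcal A_s$,

$$\begin{gathered}\|Sg\|_1+\|S^*g\|_1\leq C\|g\|,\qquad \|S^*g\|_t\leq C\|g\|_{t-2}\quad(2\leq t\leq s),\\ \|S^*g\|_{L^\infty}\leq C\|g\|\quad(N\leq3).\end{gathered} \tag{5}$$

Let $\nu>0$, let $f,Z_d\in L^2(\Omega)$, and let $\xi_0\leq\xi_1$ belong to $H^1(\Omega)\cap L^\infty(\Omega)$.

**Problem (P).** Minimize $\|S(f+v)-Z_d\|^2+\nu\|v\|^2$ over $K=\{v\in L^2(\Omega):\xi_0\leq v\leq\xi_1\}$.

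Let $u$ be the solution, $y=S(f+u)$ and $p=S^*(y-Z_d)$. By Lions [14], $u$ is the projection of $-p/\nu$ on $K$:

$$u=\operatorname{median}(\xi_0,-p/\nu,\xi_1). \tag{6}$$

A *solver* for $A$ is a family of linear operators $M_\eta$ on $L^2(\Omega)$, $0<\eta\leq1$, such that

$$\|M_\eta g-Sg\|\leq\eta\|g\|. \tag{7}$$

With $\eta=h^\gamma$, this is the hypothesis of [8]. A *call* submits a pair $(\eta_j,g_j)$ and receives $M_{\eta_j}g_j$. Its work is $\eta_j^{-N/\gamma}$, where $\gamma\in(0,2]$ is fixed. Cost models of this kind are studied in [16].

A *procedure* knows $\Omega,\Lambda,s$ and the data $\nu,f,Z_d,\xi_0,\xi_1$, but neither $A$ nor the solver. It makes finitely many calls and returns $\hat u\in L^2(\Omega)$. Each decision may depend measurably on earlier replies and on random choices. The operator and the solver are fixed before these choices are made.

The procedure has *accuracy* $\varepsilon$ if $\|\hat u-u\|\leq\varepsilon$ with probability at least $2/3$, for every $A\in\mathcal A_s$ and every solver for $A$. Its work is the supremum of $\sum_j\eta_j^{-N/\gamma}$ over all runs. We denote by $W(\varepsilon)$ the infimum of the work of procedures of accuracy $\varepsilon$. We denote by $\mathcal E(m,\eta)$ the infimum of the accuracies attainable with at most $m$ calls of tolerance $\eta$.

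Lower bounds require a problem whose solution depends on $A$. Let $S_0$ and $u_0$ be the solution operator and the optimal control for $A=-\Delta$. For the lower bounds only, we assume the following.

(8) $f,Z_d\in L^\infty(\Omega)$, and there are $c_0>0$ and a closed dyadic cube $Q'\subset\Omega$ such that $\xi_0+c_0\leq u_0\leq\xi_1-c_0$ and $|u_0|\geq c_0$ a.e. on $Q'$.

An example is $f=0$, $\xi_0=-1$, $\xi_1=1$, $Z_d=\nu+S_0^21$, for which $u_0=S_01$ takes values in $(0,1/8]$.

*Notational Remark.* The letters $C$ and $c$ denote positive constants which may depend on $\Omega,\Lambda,s,\gamma$, the data and, in Section 6, on $\delta$. They do not depend on $A$, the solver or the discretization parameters. A dyadic number is an integer power of two.

## 3. An Approximation Theorem and a Determining Subspace

We begin with a perturbation estimate of a familiar type (compare [8, 13]).

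**THEOREM 1.** *Let $\hat S$ be a bounded operator on $L^2(\Omega)$ and $\hat K$ a nonempty closed convex set. Let $\hat u$ minimize $\|\hat S(f+v)-Z_d\|^2+\nu\|v\|^2$ over $\hat K$. Put $\hat y=\hat S(f+\hat u)$, and let $v^*$ be the projection of $-p/\nu$ on $\hat K$. Then*

$$\nu\|\hat u-v^*\|^2+\|\hat y-y\|^2\leq\nu^{-1}\|(S-\hat S)^*(y-Z_d)\|^2+\|y-\hat S(f+v^*)\|^2. \tag{9}$$

*Proof.* We have $(\nu v^*+p,\hat u-v^*)\geq0$ and $(\nu\hat u+\hat S^*(\hat y-Z_d),v^*-\hat u)\geq0$. Their sum gives

$$\nu\|\hat u-v^*\|^2\leq((S-\hat S)^*(y-Z_d),\hat u-v^*)+(y-\hat y,\hat S(\hat u-v^*)).$$

Insert $\hat S(\hat u-v^*)=(\hat y-y)+(y-\hat S(f+v^*))$ and apply the Schwarz inequality. ∎

For $\hat K=K$ we have $v^*=u$, and hence

$$\|\hat u-u\|+\|\hat y-y\|\leq C\|\hat S-S\|. \tag{10}$$

For dyadic $k\leq1$, a *cell* is the intersection of $\Omega$ with a dyadic cube of side $k$. Let $U_k$ be the space of functions which are polynomials of degree less than $s$ on each cell, and let $\Pi_k$ be the orthogonal projection on $U_k$. Sobolev extension and polynomial approximation on cubes give

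$$\|w-\Pi_kw\|\leq Ck^t\|w\|_t,\qquad t=0,\dots,s. \tag{11}$$

Falk's scheme is the case $s=1$, $\hat S=M_\eta$, $\hat K=\{v\in U_k:\Pi_k\xi_0\leq v\leq\Pi_k\xi_1\}$. It uses $\dim U_k+1$ calls. Here $v^*$ is the median of the cell averages of the three functions in (6), so $\|v^*-u\|\leq Ck$. Theorem 1 yields

$$\|\hat u-u\|+\|\hat y-y\|\leq C(k+\eta). \tag{12}$$

The operator $S\Pi_k$ cannot approximate $S$ to an order higher than $k^2$. Within the class $\mathcal A_s$, however, it determines $S$ to order $k^s$.

**LEMMA 1.** *Let $A\in\mathcal A_s$. From any linear map $\tilde S:U_k\to L^2(\Omega)$ one can determine, without further calls, an operator $\hat S$ such that*

$$\|\hat S-S\|\leq C\bigl(\|(\tilde S-S)\Pi_k\|+k^s\bigr).$$

*Proof.* For $s\leq2$ take $\hat S=\tilde S\Pi_k$. Indeed, $\|S(I-\Pi_k)\|=\|(I-\Pi_k)S^*\|\leq Ck^s$ by (5) and (11).

Let $s\geq3$. Choose $\hat A\in\mathcal A_s$, with solution operator $\hat S$, for which $\|(\hat S-\tilde S)\Pi_k\|$ is within $k^s$ of its infimum. Put $X=\|S-\hat S\|$. It suffices to show, for small $k$, that $X\leq C(\|(S-\hat S)\Pi_k\|+k^s)$. Write

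$$\hat A-A=\sum_{|\beta|\leq2}d_\beta D^\beta,\qquad \Theta=k^s+\max_\beta k^{2-|\beta|}\|d_\beta\|_{L^\infty}.$$

Interpolation between $L^\infty$ and $W^{s,\infty}$ bounds the derivatives of $d_\beta$ of order $j\leq s$ by $C\min(1,k^{|\beta|-2-j}\Theta)$.

Let $\|\phi\|=1$ and $w=\hat S^*\phi\in H^2(\Omega)$. Then $(S-\hat S)^*\phi=S^*(\hat A-A)^*w$, where $(\hat A-A)^*$ is the formal adjoint. By Sobolev extension and mollification with an even kernel, $w=w'+w''$, where

$$\|w'\|_t\leq Ck^{2-t}\quad(2\leq t\leq s),\qquad \|w''\|_t\leq Ck^{2-t}\quad(0\leq t\leq2).$$

Leibniz' rule gives

$$\|(\hat A-A)^*w''\|\leq C\Theta,\qquad \|(\hat A-A)^*w'\|_{s-2}\leq C(1+k^{2-s}\Theta).$$

In the second estimate, the summand $1$ covers the terms with fewer than two derivatives on $w'$. Applying (5) and (11) with $t=2$ and $t=s$, we obtain

$$\|(S-\hat S)(I-\Pi_k)\|\leq C(k^s+k^2\Theta). \tag{13}$$

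Next we estimate $\Theta$. For $v,\psi\in C_0^\infty(\Omega)$,

$$|((\hat A-A)v,\psi)|=|((S-\hat S)\hat Av,A^*\psi)|\leq CX\|v\|_2\|\psi\|_2.$$

Given $x_0\in\Omega$ and small $\rho$, take a ball $B$ of radius $c\rho$ whose double lies in $\Omega$ and within distance $\rho$ of $x_0$. Choose $\psi\in C_0^\infty(B)$, with derivatives of order $j\leq2$ bounded by $C\rho^{-N-j}$, such that integration against $\psi$ reproduces the value at $x_0$ of every polynomial of degree less than $s$. Let $v$ be $(x-x_0)^\beta/\beta!$ times a cutoff function equal to $1$ on $B$ and supported in its double.

The function $(\hat A-A)[(x-x_0)^\beta/\beta!]$ is bounded in $W^{s,\infty}(\Omega)$ and equals $d_\beta(x_0)$ at $x_0$. Taylor's formula therefore gives

$$|d_\beta(x_0)|\leq CX\rho^{|\beta|-4}+C\rho^s.$$

For $\rho\geq k$ it follows that $k^2\Theta\leq C(k/\rho)^2X+C\rho^s$. Insert this in (13) and take $\rho$ to be a large fixed multiple of $k$. We find $X\leq\|(S-\hat S)\Pi_k\|+X/2+Ck^s$. ∎

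## 4. A Lower Bound and the Work Estimate

The next theorem measures what a call contributes toward accuracy $\varepsilon$. A call of tolerance $\eta<\varepsilon$ is worth at most a constant times $(\varepsilon/\eta)^{N/2}$ numbers, and about $\varepsilon^{-N/s}$ numbers are needed.

**THEOREM 2.** *Assume (8). There are $c,\varepsilon_0>0$ with the following property. Let $\varepsilon\leq\varepsilon_0$, and suppose that every run of a procedure satisfies*

$$\sum_{j:\ \eta_j<\varepsilon}(\varepsilon/\eta_j)^{N/2}\leq c\,\varepsilon^{-N/s}. \tag{14}$$

*Then there are an $A\in\mathcal A_s$ with $C^\infty$ coefficients and a solver for $A$ such that $\|\hat u-u\|\geq c\varepsilon$ with probability at least $1/2$.*

*Proof.* We average over a finite-dimensional family of problems. This is Bakhvalov's principle for randomized methods; compare [12].

*The operators.* Divide $Q'$ into $D$ cubes of small dyadic side $k$. Then $D$ is even and $D\asymp k^{-N}$. Fix a nonzero $\varphi\in C_0^\infty(Q)$ with mean zero and $|\varphi|\leq1/2$. Let $\varphi_i$ be its translated and dilated copy on the $i$th cube. For $\alpha\in[-1,1]^D$ put

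$$\mu_\alpha=k^s\sum_i\alpha_i\varphi_i,\qquad A_\alpha=-(1+\mu_\alpha)^{-1}\Delta,\qquad S_\alpha g=S_0((1+\mu_\alpha)g).$$

If the $C^s$ norm of $\varphi$ is small enough, then $A_\alpha\in\mathcal A_s$ for all $k$ and $\alpha$.

*The solvers.* Divide $Q'$ into $n^N$ equal cubes. Let $P_n$ be the orthogonal projection on the functions which are affine on each of them and vanish outside $Q'$. Since $\|(I-P_n)S_0\phi\|_{Q'}\leq Cn^{-2}\|\phi\|$, duality provides a constant $C_0$ such that

$$\|S_\alpha-S_0\|\leq C_0k^s,\qquad \|S_\alpha g-S_0(g+P_n(\mu_\alpha g))\|\leq C_0k^sn^{-2}\|g\|.$$

Choose $k$ so that $C_0k^s\leq\varepsilon<2^sC_0k^s$. For $\eta\geq\varepsilon$ set $M_\eta=S_0$. For $\eta<\varepsilon$ set

$$M_\eta g=S_0(g+P_n(\mu_\alpha g)),\qquad n=\lceil(\varepsilon/\eta)^{1/2}\rceil.$$

This is a solver for $A_\alpha$. A reply of the first kind does not depend on $\alpha$. A reply of the second kind depends on $\alpha$ only through $(N+1)n^N$ linear functionals, which are determined by the call. If $c$ in (14) is small, a run therefore observes at most $D/2$ linear functionals of $\alpha$.

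*The control determines $\alpha$.* Let $u_\alpha,y_\alpha$ be the optimal control and state for $A_\alpha$, and put $q_\alpha=S_0(Z_d-y_\alpha)/\nu$. By (6), $u_\alpha$ is the projection of $(1+\mu_\alpha)q_\alpha$ on $K$. By (10), $\|y_\alpha-y_0\|\leq Ck^s$, so $\|q_\alpha-q_0\|_1\leq Ck^s$.

The maximum principle bounds $y_\alpha$ in $L^\infty$. Hence $y_\alpha\to y_0$ in every $L^t$, $t<\infty$, as $k\to0$, and $q_\alpha\to q_0$ uniformly in $x$ and $\alpha$. By (8), the continuous function $q_0$ equals $u_0$ on $Q'$ and has one sign there. Also, for small $k$, we have $u_\alpha=(1+\mu_\alpha)q_\alpha$ on $Q'$. Since $\varphi_i$ has mean zero,

$$(u_\alpha-q_0,\varphi_i)=k^s\alpha_i(q_0\varphi_i,\varphi_i)+(\varrho,\varphi_i).$$

Here $\varrho$ is $(1+\mu_\alpha)(q_\alpha-q_0)$ minus the cell averages of $q_\alpha-q_0$, so that $\|\varrho\|_{Q'}\leq Ck^{s+1}$. Define

$$\hat\alpha_i=\frac{(\hat u-q_0,\varphi_i)}{k^s(q_0\varphi_i,\varphi_i)}.$$

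We have $|(q_0\varphi_i,\varphi_i)|\geq ck^N$, and Bessel's inequality gives

$$|\hat\alpha-\alpha|\leq C\sqrt D\,\bigl(k^{-s}\|\hat u-u_\alpha\|+k\bigr). \tag{15}$$

*Half of the functionals do not determine $\alpha$.* Let $\alpha$ be uniformly distributed, and fix the random choices of the procedure. Then $\hat\alpha$ is a function of $t'=(t_1,\dots,t_{D/2})$, where $t_i=e_i\cdot\alpha$ and $e_i$ depends on $t_1,\dots,t_{i-1}$. By orthogonalizing, and adding functionals if necessary, we may take the $e_i$ orthonormal. Complete them to an orthonormal basis depending on $t'$, and let $t''$ be the remaining coordinates of $\alpha$.

The map $\alpha\mapsto(t',t'')$ preserves Lebesgue measure, by Fubini's theorem applied one coordinate at a time. We always have $|t'|\leq\sqrt D$. If $|\hat\alpha-\alpha|\leq\sqrt D/20$, then $t''$ lies in a ball of radius $\sqrt D/20$ determined by $t'$. A ball of radius $\rho$ in $\mathbb R^l$ has volume at most $(2\pi e\rho^2/l)^{l/2}$. The probability of this event is therefore at most

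$$2^{-D}(4\pi e/20)^{D/2}=(\pi e/20)^{D/2}<1/2.$$

Now average over the random choices. We obtain an $\alpha$ for which $|\hat\alpha-\alpha|>\sqrt D/20$ with probability at least $1/2$. For small $k$, (15) then gives $\|\hat u-u_\alpha\|\geq ck^s$. ∎

**THEOREM 3.** *Let $N\geq1$, let $s\geq1$ be an integer and $0<\gamma\leq2$, and assume (8). For small $\varepsilon$,*

$$c\,\varepsilon^{-N/\gamma-N/s}\leq W(\varepsilon)\leq C\varepsilon^{-N/\gamma-N/s}.$$

*The upper bound does not require (8) and is attained by a deterministic, nonadaptive procedure. For $s=1$ it is attained by Falk's scheme with $k\asymp h^\gamma\asymp\varepsilon$.*

*Proof.* Since $\gamma\leq2$, the left side of (14) is at most $\varepsilon^{N/\gamma}\sum_j\eta_j^{-N/\gamma}$. By Theorem 2, work $c\varepsilon^{-N/\gamma-N/s}$ does not suffice for accuracy $c\varepsilon/2$. Rescaling $\varepsilon$ gives the lower bound.

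For the upper bound, call $M_\eta$ on a basis of $U_k$, with $\eta$ and $k^s$ comparable to a small fixed multiple of $\varepsilon$. This takes at most $Ck^{-N}$ calls. Apply Lemma 1 and (10), or (12) for Falk's scheme. ∎

## 5. Some Properties of Local Solutions

To use fewer calls than $\dim U_k$, we shall combine the same computed solutions in different ways in different parts of $\Omega$. This section supplies the estimates needed.

Distances in $\mathbb R^N$ are now taken in the maximum norm. We write $E^\rho$ for the $\rho$-neighborhood of $E$, and $Q_z(d)=z+(-d,d)^N$. If $w=Sg$ or $w=S^*g$, testing the equation with $\psi^2w$, where $\psi$ is a cutoff function, gives Caccioppoli's inequality

$$\rho\|\nabla w\|_E\leq C\bigl(\|w\|_{E^\rho}+\rho^2\|g\|_{E^\rho}\bigr),\qquad0<\rho\leq1. \tag{16}$$

Since $w\in H_0^1(\Omega)$, the set $E^\rho$ may cross $\partial\Omega$.

For dyadic $r\leq1$, the points $z\in r\mathbb Z^N\cap\bar Q$ are called *nodes*, and $T_z=Q_z(2r)$. The first lemma is a partition of unity estimate in the manner of [1].

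**LEMMA 2.** *Let $N\leq3$ and $v,Y\in L^2(\Omega)$. For each node let $v_z\in L^2(\Omega)$ equal $v$ on $T_z$. Then*

$$\|Y-Sv\|\leq Cr^{N/2-2}\sum_z\|Y-Sv_z\|_{T_z}.$$

*Proof.* Let $\psi_z$ be the multilinear hat functions of the grid, and put $y_z=Sv_z$ and $\tilde y=\sum_z\psi_zy_z$. Since $\|Y-\tilde y\|\leq\sum_z\|Y-y_z\|_{T_z}$, it remains to estimate $\tilde y-Sv$.

Let $\|\phi\|=1$ and $w=S^*\phi$. Test the equation for $y_z$ with $\psi_zw$, and the equation for $w$ with $\tilde y$. This gives

$$(\tilde y-Sv,\phi)=\sum_z\int_\Omega\bigl(y_z\,a\nabla\psi_z\cdot\nabla w-w\,a\nabla y_z\cdot\nabla\psi_z+y_zw\,b\cdot\nabla\psi_z\bigr)\,dx.$$

On a cube $I$ of the grid only its vertices contribute, and $\sum_z\nabla\psi_z=0$. We may thus replace $y_z$ there by $y_z-y_{z'}$, where $z'$ is a fixed vertex of $I$. The source $v_z-v_{z'}$ vanishes on $I^r\subset T_z\cap T_{z'}$. By (16), the contribution of $I$ is at most

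$$Cr^{-2}\bigl(\|w\|_I+r\|\nabla w\|_I\bigr)\sum_{z\in\bar I}\|y_z-y_{z'}\|_{I^r}.$$

By (16) and the $L^\infty$ bound in (5), the factor in parentheses is at most $Cr^{N/2}$. Insert $Y$ in each difference and sum over $I$. ∎

The next two lemmas use the iteration of the Caccioppoli and Poincaré inequalities found in Bebendorf and Hackbusch [3].

**LEMMA 3.** *For each $\mu\geq1$ there is an integer $n_0=n_0(\mu,N,\Lambda)$ with the following property. Let $0<R\leq1$, let $J\geq1$ be an integer, and let $X$ be a finite-dimensional space of functions $Sg$ with $g=0$ on $Q_z(R)$. Then $X$ has a subspace of codimension less than $n_0$ on which*

$$\|w\|_{Q_z(2^{-J}R)}\leq2^{-\mu J}\|w\|.$$

*Proof.* For $d\leq R$, consider the restriction map from $X|_{Q_z(d)}$ to $X|_{Q_z(d/2)}$, with $L^2$ norms. It has norm at most one. Divide $Q_z(d/2)$ into $i^N$ equal cubes. If $w$ has mean zero on each of them, Poincaré's inequality and (16) give $\|w\|_{Q_z(d/2)}\leq Ci^{-1}\|w\|_{Q_z(d)}$. Hence the $j$th singular value of the restriction is at most $Cj^{-1/N}$.

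The product of the $n$ largest singular values is the norm of the $n$th exterior power, and so is submultiplicative. The $n$th singular value of $J$ successive restrictions is therefore at most

$$\bigl(C(n!)^{-1/(nN)}\bigr)^J\leq\bigl(C(e/n)^{1/N}\bigr)^J.$$

Choose $n_0$ with $C(e/n_0)^{1/N}\leq2^{-\mu}$. ∎

**LEMMA 4.** *There is a constant $C_1$ with the following property. Let $0<d\leq1$, let $J\geq1$ be an integer, and let $\sigma\leq d/(C_1J)$ be dyadic. If $w=S^*\ell$ and $\ell=0$ on $E^{d/2}$, then*

$$\|w\|_E\leq2\Bigl(\sigma^{-N}\sum_I(w,\chi_I)^2\Bigr)^{1/2}+2^{-J}\|w\|.$$

*Here $I$ runs over the dyadic cubes of side $\sigma$ contained in $E^{d/2}$, and $\chi_I$ is the characteristic function of $I\cap\Omega$.*

*Proof.* Denote the square root by $V$. Put $\rho=d/(4J)$, $E_0=E$ and $E_i=E^{2i\rho}$. Apply Poincaré's inequality on the cubes meeting $E_i$, and then (16). For $i<J$ and $C_1$ large,

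$$\|w\|_{E_i}\leq V+C\sigma\|\nabla w\|_{(E_i)^\rho}\leq V+C(\sigma/\rho)\|w\|_{E_{i+1}}\leq V+\tfrac12\|w\|_{E_{i+1}}.$$

Iteration gives the result. ∎

## 6. Construction of the Approximate Problem and the Order of Convergence Estimate

**THEOREM 4.** *Let $N\leq3$, let $s\geq1$ be an integer and $0<\delta<1$, and assume (8). There is a constant $m_0$ such that, for all $m\geq m_0$ and all small $\eta$,*

$$c\Bigl[\eta+(\eta m^{-2/N})^{s/(s+2)}\Bigr]\leq\mathcal E(m,\eta)\leq C\eta^{-\delta}\Bigl[\eta+(\eta m^{-2/N})^{s/(s+2)}\Bigr].$$

*The lower bound holds for all $N$ and $m\geq1$. The upper bound does not require (8) and is attained by a nonadaptive randomized procedure.*

We first describe the procedure. Let $k\leq R\leq1$ be dyadic, with $k$ small and $\eta\geq k^{s+2}$. Put

$$\delta'=\delta/(N+7),\qquad\kappa=2N+s+2,\qquad L=\log_2(2/k).$$

Let $\theta$ be dyadic with $4k^{-\delta'}\leq\theta<8k^{-\delta'}$, and let $r=R/\theta$. The number $n$ of nodes satisfies $n\asymp r^{-N}\leq Ck^{-2N}$. Fix an integer $n_0\geq\kappa/\delta'$ for which Lemma 3 holds with $\mu=\kappa/\delta'$. We write $X\lesssim Y$ for $X\leq CL^CY$.

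Choose an orthogonal basis $w_1,\dots,w_q$ of $U_k$ with $\|w_i\|^2=k^N$ and each $w_i$ supported in one cell. Let $P$ be the dimension of the polynomials of degree less than $s$. The right sides form two groups, and all their coefficients are independent standard Gaussian variables.

(i) There are $m_1=2P(17R/k)^N+2n_0$ functions of the form $\sum_i\zeta_iw_i$.

(ii) There are $m_2=2n_0$ functions of the form $\Xi\zeta=\sum_i\zeta_iw_i+\sum_I\zeta_I\chi_I$, where $I$ runs over all dyadic cubes in $Q$ of side greater than $k$.

The first group will reproduce a source near a node. The second will reproduce the effect of the sources farther away.

Let $\Gamma_1,\Gamma_2$ be the matrices whose columns are the coefficients of the two groups. Let $G_1:\mathbb R^{m_1}\to U_k$ and $G_2=\Xi\Gamma_2:\mathbb R^{m_2}\to U_k$ be the maps forming linear combinations of the right sides, and put $G=(G_1,G_2)$. After $m_1+m_2$ calls, $M_\eta G$ is known. Let $\mathcal W$ be the finite-dimensional space of functions which, on each dyadic cube of side $r$, coincide with an element of the range of $M_\eta G$.

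**Problem (P$_R$).** Minimize $t\geq0$ over weights $\omega_z\geq1$ with $\sum_z\omega_z\leq2n$, linear maps $B_z:U_k\to\mathbb R^{m_1+m_2}$, and a linear map $\tilde S:U_k\to\mathcal W$. The constraints are that, for all $v\in U_k$, $GB_zv=v$ on $T_z$ and

$$\sum_z\Bigl(\omega_z^{-1}\|M_\eta GB_zv-\tilde Sv\|_{T_z}^2+\frac{\eta^2}{n}|B_zv|^2\Bigr)\leq t^2\|v\|^2. \tag{17}$$

By a Schur complement, this is a finite semidefinite program with objective $t^2$. If it is feasible, a minimizer exists by compactness. The procedure passes from $\tilde S$ to the operator $\hat S$ of Lemma 1 and returns the control $\hat u$ of Theorem 1 with $\hat K=K$.

The analysis uses two facts about a standard Gaussian matrix $\Gamma$ with $l$ columns [11, Propositions 10.1, 10.3, 10.4].

(18) For a fixed operator $X$, $\|X\Gamma\|\leq\|X\|_{HS}+(\sqrt l+L)\|X\|$, except with probability at most $e^{-L^2/2}$. Here $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

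(19) If $l\geq8$ and $\Gamma$ has at most $l/2$ rows, its least singular value is at least $\sqrt l/(2e\theta)$, except with probability at most $\theta^{-l/2}$.

We measure the size of $v$ around a node by

$$[v]_z=\max\bigl\{d^{-N/2}\|v\|_{Q_z(9d)}:\ d\text{ dyadic},\ R\leq d\leq1\bigr\}.$$

A point lies in at most $C(d/r)^N$ of the cubes $Q_z(9d)$. Hence

$$\|v\|\leq[v]_z,\qquad\sum_z[v]_z^2\lesssim n\|v\|^2. \tag{20}$$

Random sampling of local solution spaces is used in [6], where local problems are solved. In the next lemma the same global solutions must serve every node, with coefficients that grow only like a small power of $1/k$.

**LEMMA 5.** *Put $\tau=k^{\kappa-N/2}$. With probability at least $1-Ck$, there are linear maps $B_z$ such that, for all nodes $z$ and all $v\in U_k$, $GB_zv=v$ on $T_z$ and*

$$|B_zv|\lesssim\theta^4[v]_z,\qquad\|SGB_zv-Sv\|_{T_z}\lesssim\theta^3\tau[v]_z. \tag{21}$$

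*Proof.* We apply (19) three times per node, each time with failure probability at most $\theta^{-n_0}\leq k^{2N+1}$. We apply (18) at most $L$ times per node. We also require all entries of $\Gamma_2$ to have modulus at most $L$. The total failure probability is at most $Ck$. Fix $z$.

*Step 1: matching the source near $z$.* Apply (18) to the rows of $\Gamma_1$ belonging to cells that meet $Q_z(9d)$. Their number and $m_1$ are both at most $C(d/k)^N$, so $[G_1\lambda]_z\lesssim|\lambda|$. The definition of $\Xi$ shows that $[\Xi\zeta]_z$ is at most $CL$ times the largest modulus of a component of $\zeta$. Consequently

$$[G\lambda]_z\lesssim|\lambda|,\qquad[\Xi\zeta]_z\lesssim|\zeta|,\qquad\|\Gamma_2\|\lesssim k^{-N/2}. \tag{22}$$

For $v\in U_k$, let $\lambda(v)$ be the shortest vector such that $G_1\lambda(v)=v$ on the cells whose cubes meet $Q_z(R)$. Define $\lambda'(v)$ in the same way with $Q_z(8R)$. Each system has at most $P(17R/k)^N\leq m_1/2$ equations. By (19), both are solvable, and

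$$|\lambda(v)|+|\lambda'(v)|\leq C\theta\,m_1^{-1/2}k^{-N/2}\|v\|_{Q_z(9R)}\leq C\theta[v]_z. \tag{23}$$

Put $Hv=v-G_1\lambda(v)$ and $H'v=v-G_1\lambda'(v)$. These linear maps depend only on $\Gamma_1$, and $[Hv]_z+[H'v]_z\lesssim\theta[v]_z$.

*Step 2: sampling the local solutions.* Define $F\zeta=(SH\Xi\zeta)|_{T_z}$ and $Z=F\Gamma_2$. The source $H\Xi\zeta$ vanishes on $Q_z(R)$. Apply Lemma 3 with $2^{-J}=2/\theta\leq k^{\delta'}$. It yields a subspace $V$ of coefficient vectors, of dimension less than $n_0$ and independent of $\Gamma_2$, such that $\|F\zeta\|_{T_z}\lesssim\theta k^\kappa|\zeta|$ for $\zeta\perp V$.

Conditionally on $\Gamma_1$, (19) gives $|\zeta|\leq C\theta|\Gamma_2^*\zeta|$ for $\zeta\in V$. For $\ell\in L^2(T_z\cap\Omega)$, the component of $F^*\ell$ orthogonal to $V$ has length $\lesssim\theta k^\kappa\|\ell\|$. With (22), we obtain

$$|F^*\ell|\lesssim\theta|Z^*\ell|+\theta^2\tau\|\ell\|. \tag{24}$$

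*Step 3: the distant sources.* Let $Y=(SH'v)|_{T_z}$ and $w=S^*\ell$, so that $(Y,\ell)=(H'v,\Pi_kw)$. For dyadic $d\in[8R,1/2]$, let $E_d$ be the union of the dyadic cubes of side $k$ in $Q$ whose centers lie at a distance in $[d,2d)$ from $z$. Then $H'v$ vanishes outside these sets, $E_d\subset Q_z(9d)$, and $(E_d)^{d/2}$ does not meet $Q_z(3R)$.

If $\chi$ is one of the functions $w_i,\chi_I$ and vanishes on $Q_z(3R)$, then $H\chi=\chi$. The corresponding component of $F^*\ell$ is therefore $(w,\chi)$. Let $\sigma$ be the largest dyadic number not exceeding $d/(C_1\kappa L)$. We claim that

$$\|\Pi_kw\|_{E_d}\leq2\sigma^{-N/2}|F^*\ell|+Ck^\kappa\|\ell\|.$$

For $\sigma>k$ this follows from Lemma 4 with $J=\kappa L$. For $\sigma\leq k$ it follows by expanding $\Pi_kw$ in the $w_i$.

Now $\|H'v\|_{E_d}\lesssim d^{N/2}\theta[v]_z$ and $d/\sigma\lesssim1$. Summing over $d$ and using (24), we find a number $\Theta\lesssim\theta^3[v]_z$ such that

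$$|(Y,\ell)|\leq\Theta\bigl(|Z^*\ell|+\tau\|\ell\|\bigr)\qquad\text{for all }\ell. \tag{25}$$

*Step 4: the coefficients.* Let $\lambda_2$ minimize $\|Y-Z\lambda_2\|_{T_z}^2+\tau^2|\lambda_2|^2$. It depends linearly on $v$. For $\ell=Y-Z\lambda_2$, the normal equation reads $Z^*\ell=\tau^2\lambda_2$. Hence (25) gives

$$\|\ell\|^2+\tau^2|\lambda_2|^2=(Y,\ell)\leq\Theta\tau\bigl(\tau|\lambda_2|+\|\ell\|\bigr).$$

It follows that $|\lambda_2|\leq2\Theta$ and $\|\ell\|\leq2\Theta\tau$. Set

$$B_zv=\bigl(\lambda'(v)-\lambda(G_2\lambda_2),\ \lambda_2\bigr).$$

Then $GB_zv=v-H'v+HG_2\lambda_2$. On $T_z$ this equals $v$, and $SGB_zv-Sv=-\ell$ there. The bound on $|B_zv|$ follows from (22) and (23). ∎

It remains to control the solver errors. Summing over the calls would lose a factor $\sqrt{m_1}$. The linearity of the solver avoids this loss.

**LEMMA 6.** *Let $\epsilon_z$ be the norm of $(M_\eta-S)G$ as a map from $\mathbb R^{m_1+m_2}$ to $L^2(T_z)$, and let $\epsilon_*^2=\sum_z\epsilon_z^2$. With probability at least $1-Ck$, $\epsilon_*\lesssim\theta^{N/2}\eta$.*

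*Proof.* Let $X_z\zeta$ be the restriction of $(M_\eta-S)\sum_i\zeta_iw_i$ to $T_z$. This operator is not random. By (7) and the bounded overlap of the $T_z$,

$$\|X_z\|\leq k^{N/2}\eta,\qquad\sum_z\|X_z\|_{HS}^2\leq Cqk^N\eta^2\leq C\eta^2.$$

Thus (18) gives

$$\sum_z\|X_z\Gamma_1\|^2\lesssim\eta^2+n\,m_1k^N\eta^2\leq C\theta^N\eta^2.$$

The second group has a bounded number of members, each of norm $\lesssim1$ by (22). Its contribution to $\epsilon_*^2$ is therefore $\lesssim\eta^2$. ∎

*Proof (Theorem 4).* For $m$ calls of tolerance $\eta$, condition (14) holds with $\varepsilon=\eta$, since the sum is empty. It also holds whenever $m(\varepsilon/\eta)^{N/2}\leq c\varepsilon^{-N/s}$, and hence for $\varepsilon$ equal to a small multiple of $(\eta m^{-2/N})^{s/(s+2)}$. Theorem 2 gives the lower bound.

For the upper bound, suppose that the conclusions of Lemmas 5 and 6 hold. We exhibit a feasible point of Problem (P$_R$). Take the maps $B_z$ of Lemma 5 and the weights $\omega_z=1+n\epsilon_z^2/\epsilon_*^2$, with $\omega_z=1$ if $\epsilon_*=0$. Let $\tilde Sv$ be the orthogonal projection of $Sv$ on $\mathcal W$. This projection acts cube by cube and fixes $M_\eta GB_zv$. Hence

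$$\|M_\eta GB_zv-\tilde Sv\|_{T_z}\leq\epsilon_z|B_zv|+\|SGB_zv-Sv\|_{T_z}.$$

We have $\epsilon_z^2/\omega_z\leq\epsilon_*^2/n$ and $\tau\sqrt n\leq Ck^{s+2}\leq C\eta$. By (20) and (21), condition (17) holds with $t\lesssim\theta^4(\epsilon_*+\eta)$.

Now let $\omega_z,B_z,\tilde S,t$ denote a minimizer. Apply Lemma 2 with $v_z=GB_zv$ and $Y=\tilde Sv$, followed by the Schwarz inequality and (17):

$$\begin{aligned}\|\tilde Sv-Sv\|&\leq Cr^{N/2-2}\sum_z\bigl(\|M_\eta GB_zv-\tilde Sv\|_{T_z}+\epsilon_z|B_zv|\bigr)\\&\leq Cr^{N/2-2}\sqrt n\,(1+\epsilon_*/\eta)\,t\,\|v\|\lesssim\theta^{N+6}R^{-2}\eta\,\|v\|.\end{aligned}$$

The powers of $L$ are absorbed by one more factor $\theta$. Lemma 1 and (10) now give, with probability at least $1-Ck$,

$$\|\hat u-u\|+\|\hat y-y\|\leq C\bigl(k^s+k^{-\delta}R^{-2}\eta\bigr). \tag{26}$$

The number of calls is at most $m_0(R/k)^N$, where $m_0=2P\cdot17^N+4n_0$.

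Finally we choose $k$ and $R$. Given $m\geq m_0$, put $m'=\min(m,\eta^{-N/s})$. Take $k$, and then $R$, to be the largest dyadic numbers with

$$k\leq\bigl(\eta\,(m')^{-2/N}\bigr)^{1/(s+2)},\qquad R\leq k\max\bigl(1,(m'/m_0)^{1/N}\bigr).$$

Then $k\leq R\leq k(m')^{1/N}\leq1$ and $\eta\geq k^{s+2}$, and at most $m$ calls are made. Moreover,

$$R^{-2}\eta\leq Ck^s,\qquad\eta/2\leq k\leq\eta^{1/(s+2)},\qquad k^s\leq\eta+(\eta m^{-2/N})^{s/(s+2)}.$$

The upper bound follows from (26). ∎

## 7. Discussion of the Estimates

We first return to the choice of $k$ and $h$. The general estimate in [8] suggests $k^2=h^\gamma$, which requires work $\varepsilon^{-N-2N/\gamma}$. Under further regularity and negative norm hypotheses, Falk arrives at $k=h^\gamma$. Estimate (12) needs no such hypotheses, and Theorem 3 shows that on $\mathcal A_1$ this choice is optimal among all procedures.

For $\gamma=2$, the second term of (2) is $(mh^{-N})^{-2s/(N(s+2))}$. It depends only on the total number of unknowns in all the solves. For $N\leq3$, and up to the factor $\eta^{-\delta}$, the work may thus be spent on $\varepsilon^{-N/s}$ solves of tolerance $\varepsilon$, on a bounded number of solves of tolerance $\varepsilon^{1+2/s}$, or on any split in between. For $\gamma<2$ the many coarse solves are cheapest.

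The factor $\varepsilon^{-N/s}$ in (1) disappears if a solver satisfying (7) is also available for $S^*$. The projected gradient iteration with step $1/(\nu+\Lambda^2)$ is a contraction with constant $\rho=\Lambda^2/(\nu+\Lambda^2)$. Carry out step $j$ with tolerance $\vartheta^j$, where $\rho<\vartheta<1$. The error after $j$ steps is then $O(\vartheta^j)$, and the work is a geometric sum of order $\varepsilon^{-N/\gamma}$.

The results have the following limits. Only the work of the solver is counted, and we claim no efficient method for the fit used in Lemma 1 when $s\geq3$. The lower bound concerns procedures which know nothing of the solver beyond (7), so it does not apply when the coefficients or the discretization matrices can be read. We have not removed the factor $\eta^{-\delta}$ from Theorem 4 or proved its upper bound for $N\geq4$. Theorem 3 has no such loss and holds in every dimension.
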